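# SEPARATING POLYNOMIAL THRESHOLD FUNCTIONS FROM DEPTH 2 CIRCUITS WITHOUT THE SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruck proved that the class $PT_1$ of signs of polynomials with polynomially many terms lies strictly between the class $LT_1$ of linear threshold functions and the class $LT_2$ of functions with polynomial size, depth 2 linear threshold circuits. The standard proof bounds the number of terms by means of the Fourier spectrum and then computes the spectrum of a symmetric function.

A proof is given here that needs neither step. Two polynomials that agree in sign must share a monomial. The symmetries of Bruck's Complete Quadratic function turn one polynomial representing it into $2^{n-1}$ such polynomials, each with a translated set of monomials. The original set must meet all of these translates, so it has at least $2^{n/2}$ elements. This equals Bruck's bound for even $n$ and slightly improves it for odd $n$.

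**Key words.** Boolean functions, circuit complexity, lower bounds, quadratic forms, threshold functions

## 1. Introduction

Let $S\subseteq\{0,1\}^n$. We call $f:\{1,-1\}^n\to\{1,-1\}$ an *$S$-threshold function* if

$$f(X)=\operatorname{sgn}(F(X)),\qquad F(X)=\sum_{\alpha\in S}w_\alpha X^\alpha,\qquad X^\alpha=\prod_{i=1}^n x_i^{\alpha_i},$$

where the weights $w_\alpha$ are integers of any size and $F$ has no zero on $\{1,-1\}^n$. On this domain $X^\alpha X^\beta=X^{\alpha\oplus\beta}$, with $\oplus$ denoting coordinatewise addition mod 2.

The complexity classes are those of Bruck [3]. A sequence of functions, one for each $n$, belongs to $PT_1$ if $|S|$ can be bounded by a polynomial in $n$. It belongs to $LT_1$ if $F$ can be taken to have degree at most 1. Polynomial size circuits of depth at most 2, built from gates of these two kinds, define $PT_2$ and $LT_2$, respectively.

How much does a threshold gate gain from access to monomials? The main theorem of [3] says that it gains something, but less than it would from a layer of linear threshold gates:

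$$LT_1\subsetneq PT_1\subsetneq LT_2 .$$

Our purpose is to give a simpler, self-contained proof. The difficult part is to find a function in $LT_2$ that needs many monomials. We use the same function as [3], the Complete Quadratic function CQ.

The shortest earlier proof that we know is the streamlined form of Bruck's argument; see [8, Chap. 5]. Write $a_\alpha$ for the Fourier coefficients of $f$ and $\mathrm E$ for the average over the cube. That proof has three steps.

1. Every weight satisfies $|w_\alpha|\le \mathrm E|F|$.
2. Plancherel's identity gives $\mathrm E|F|=\sum_{\alpha\in S}w_\alpha a_\alpha$, and with step 1 this yields $|S|\ge 1/\max_\alpha|a_\alpha|$.
3. The spectrum of CQ is computed, by induction, by an exponential sum, or from its autocorrelation, and is found to be exponentially small.

Other routes prove more general statements at greater cost. Krause and Pudlák [6] convert lower bounds on degree into lower bounds on the number of monomials of a lifted function, and Chattopadhyay and Mande [4] carry these over to symmetric functions by projections. Ada, Fawzi, and Kulkarni [1] treat symmetric functions through sign rank.

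The proof below omits all three steps. It does not expand CQ or estimate any weight or coefficient, and it uses no restrictions or lifting. In their place is one observation: *if CQ is $S$-threshold, then it is also $(S\oplus\gamma)$-threshold for every $\gamma$ with an even number of ones, so $S$ must meet $S\oplus\gamma$.*

The ingredients are known. The simulation in § 2 is that of [3, Thm. 2.1], which builds on the circuits for symmetric functions in [5]. Lemma 3.1 is the familiar orthogonality argument: the case of PARITY is [3, Thm. 4.2], and a version for degree appears in [2]. Identity (1) is an instance of the fact that a quadratic form over $GF(2)$ has affine derivatives [7], which is also where the autocorrelation proof of step 3 begins. Multiplying a sign representation by a shifted copy of itself, as we implicitly do, is used for threshold weight by Zhang [9, Lemma 2.15], and a related device occurs in [4]. What we have not found in earlier work is the use of these facts to make $S$ meet its translates, and the count that results.

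In § 2 we construct the depth 2 circuits. In § 3 we show that two representations of one function share a monomial. In § 4 we deduce the lower bound and the main theorem. Section 5 discusses the limits of the method. The Appendix, which the main theorem does not need, treats arbitrary quadratic forms.

## 2. Simulation by depth 2 circuits

Let $m_\alpha(X)$ be the number of indices $i$ with $\alpha_i=1$ and $x_i=-1$, so that $X^\alpha=(-1)^{m_\alpha(X)}$. Let $m(X)$ be the total number of $-1$'s in $X$. A function is *symmetric* if it depends only on $m(X)$.

**THEOREM 2.1.** *The class $LT_2$ contains $PT_1$ and all symmetric functions.*

*Proof.* In both cases $f$ is the sign of a nowhere vanishing sum

$$\sum_{\alpha\in S}g_\alpha(m_\alpha(X)),$$

with integer-valued functions $g_\alpha$ and with $|S|$ polynomially bounded. For $PT_1$ take $g_\alpha(k)=(-1)^kw_\alpha$. For a symmetric function let $S$ consist of the all-1 vector.

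For $\alpha\in S$ and $1\le k\le n$, place in the first layer the linear threshold gate

$$t_{\alpha,k}=\operatorname{sgn}\Big(\sum_{i=1}^n\alpha_i(1-x_i)-2k+1\Big).$$

Its argument is the odd integer $2m_\alpha(X)-2k+1$, so it outputs 1 if $k\le m_\alpha(X)$ and $-1$ otherwise. By telescoping,

$$2g_\alpha(m_\alpha(X))=2g_\alpha(0)+\sum_{k=1}^n\big(g_\alpha(k)-g_\alpha(k-1)\big)(1+t_{\alpha,k}).$$

Summing over $\alpha$ shows that $f$ is a linear threshold function of the $t_{\alpha,k}$. The circuit has $n|S|+1$ gates. $\square$

## 3. A necessary condition

Both separations come from the following lemma.

**LEMMA 3.1.** *If a function is both $S$-threshold and $T$-threshold, then $S\cap T\neq\emptyset$.*

*Proof.* Let $F$ and $G$ be the two polynomials. They agree in sign, so $F(X)G(X)>0$ for every $X$. If $S$ and $T$ were disjoint, $FG$ would be a linear combination of nonconstant monomials $X^{\alpha\oplus\beta}$. Such a monomial sums to zero over the cube, because negating one of its variables negates it. The positive function $FG$ would then sum to zero, which is impossible. $\square$

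## 4. Separating by translation

**DEFINITION.** The *Complete Quadratic* function is

$$\mathrm{CQ}(X)=(-1)^{\lfloor m(X)/2\rfloor}.$$

It equals 1 exactly when $m(X)\equiv 0$ or $1 \pmod 4$, so it is the function of that name in [3]. The property we need is that changing $m(X)$ by 2 changes its sign.

**THEOREM 4.1.** *Let $n\ge2$, and suppose that CQ is $S$-threshold. Then every $\gamma\in\{0,1\}^n$ with an even number of ones equals $\alpha\oplus\beta$ for some $\alpha,\beta\in S$. Consequently $|S|\ge 2^{n/2}$.*

*Proof.* Let $\gamma$ have $2r$ ones, and let $Y$ be obtained from $X$ by negating those $2r$ coordinates. If $k$ of them are $-1$ in $X$, then $X^\gamma=(-1)^k$ and $m(Y)=m(X)+2(r-k)$. Therefore

$$\mathrm{CQ}(X)=(-1)^rX^\gamma\,\mathrm{CQ}(Y)\qquad\text{for all }X. \tag{1}$$

Let $\mathrm{CQ}=\operatorname{sgn}(F)$, where $F(X)=\sum_{\alpha\in S}w_\alpha X^\alpha$. By (1), $\mathrm{CQ}(X)$ is also the sign of

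$$(-1)^rX^\gamma F(Y)=\sum_{\alpha\in S}\pm\, w_\alpha X^{\alpha\oplus\gamma},$$

where the signs $\pm$ do not depend on $X$. Thus CQ is $(S\oplus\gamma)$-threshold. By Lemma 3.1, the sets $S$ and $S\oplus\gamma$ meet, which is the first assertion.

There are $2^{n-1}-1$ nonzero choices of $\gamma$, and each requires its own pair of distinct elements of $S$. Hence

$$\binom{|S|}{2}\ge 2^{n-1}-1.$$

In particular $|S|\ge2$, and so $|S|^2\ge 2^n-2+|S|\ge 2^n$. $\square$

*Example.* For $n=3$ we have $\mathrm{CQ}(X)=\operatorname{sgn}(x_1+x_2+x_3)$. The choice $\gamma=110$ produces the second representation

$$-x_1x_2(-x_1-x_2+x_3)=x_2+x_1-x_1x_2x_3,$$

which shares $x_1$ and $x_2$ with the first. The three pairs from $S=\{100,010,001\}$ give exactly the three nonzero vectors with an even number of ones.

**THEOREM 4.2** (Bruck). *$LT_1\subsetneq PT_1\subsetneq LT_2$. In particular, $PT_1\subsetneq PT_2$.*

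*Proof.* A polynomial of degree at most 1 has at most $n+1$ terms, so $LT_1\subseteq PT_1$. PARITY is the single monomial $x_1x_2\cdots x_n$, so it is in $PT_1$. By Lemma 3.1 every representation of PARITY contains that monomial, so PARITY is not in $LT_1$.

By Theorem 2.1, $LT_2$ contains $PT_1$ and the symmetric function CQ. By Theorem 4.1, CQ is not in $PT_1$. The last assertion follows from $LT_2\subseteq PT_2$. $\square$

## 5. Concluding remarks

The function CQ has a depth 2 circuit of $n+1$ linear threshold gates, yet a single threshold gate for it needs at least $2^{n/2}$ monomials. The proof applies unchanged to real weights. The bound obtained in [3] is $2^{\lfloor n/2\rfloor}$, so the simplification costs nothing in the strength of the separation.

The spectral inequality of [3] remains the more general tool. It applies to every function with a small spectrum, whereas our argument needs exact symmetries such as (1).

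Counting pairs also cannot give a bound much above $2^{n/2}$. For even $n$, the vectors that vanish on the first half or on the second half of the coordinates form a set of size $2^{n/2+1}-1$, and every vector is a sum of two of them. A better exponent would require more information about $S$ than that it meets its translates.

## Appendix

**A. Other quadratic forms.** Write $x_i=(-1)^{u_i}$ with $u\in GF(2)^n$, and let $q(u)$ be a polynomial of degree at most 2 over $GF(2)$. Let $B$ be the symmetric matrix with zero diagonal whose $(i,j)$ entry, for $i\ne j$, is the coefficient of $u_iu_j$ in $q$.

**PROPOSITION A.1.** *Suppose that $B$ has rank $\rho>0$ over $GF(2)$. If $f(X)=(-1)^{q(u)}$ is $S$-threshold, then $|S|\ge 2^{(\rho+1)/2}$.*

*Proof.* Fix $v\in GF(2)^n$, and obtain $Y$ from $X$ by negating the coordinates with $v_i=1$. Expanding $q$ gives

$$q(u\oplus v)=q(u)\oplus u^TBv\oplus q(v)\oplus q(0).$$

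Hence $f(X)=\pm X^{Bv}f(Y)$, with a sign independent of $X$. As in Theorem 4.1, $f$ is $(S\oplus Bv)$-threshold, so Lemma 3.1 makes $Bv$ a sum of two elements of $S$. The vector $Bv$ takes $2^\rho-1$ nonzero values, and therefore $\binom{|S|}{2}\ge2^\rho-1$. It follows that $|S|\ge2$ and $|S|^2\ge2^{\rho+1}$. $\square$

*Example.* Let $n$ be even. For the inner product $q=u_1u_2\oplus\cdots\oplus u_{n-1}u_n$, the matrix $B$ is a permutation matrix. For CQ we may take $q=\bigoplus_{i<j}u_iu_j$, since $\binom m2\equiv\lfloor m/2\rfloor\pmod 2$. Then $B=I+J$, where $J$ is the all-1 matrix, and $B^2=I+nJ=I$ over $GF(2)$. In both cases $\rho=n$, so at least $2^{(n+1)/2}$ monomials are needed. This is $\sqrt2$ times the bound in [3].
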